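# Safe Robust Domains of Attraction for Discrete-Time Nonlinear Systems: Optimal Exponents for Neural Certification at Almost Every Disturbance Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verified neural Lyapunov functions give inner estimates of safe domains of attraction, but existing guarantees for general nonlinear systems do not say what a prescribed accuracy costs. We determine the exponent of this cost in fixed dimension $n\ge2$. We assume a Lipschitz Jacobian, a bounded open safe set, a robustly invariant open target, and additive disturbances in a Euclidean ball. For every such system and almost every admissible disturbance radius, a tanh network with two hidden layers and $O(\varepsilon^{-(n-1)/2})$ neurons certifies all but volume $\varepsilon$ of the safe robust domain of attraction. No hyperbolicity, convexity, or bound on convergence times is assumed. The same bound holds with ReLU and squaring units, and for such networks of bounded depth the exponent cannot be lowered in general. If the Jacobian is uniformly invertible on the safe set, then at almost every radius a certificate of this accuracy can be computed with $O(\varepsilon^{-(n-1)/2}\log^5(1/\varepsilon))$ real-arithmetic operations and evaluations. This certificate is a network in the state and its nominal successor. Conversely, on each such system whose domain has a boundary point in the safe set, every sound deterministic black-box algorithm needs order $\varepsilon^{-(n-1)/2}$ evaluations. At radius zero, no general bound on network size exists.

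**Keywords:** Safety, formal verification, neural networks, domains of attraction, computational complexity

## I. Introduction

The safe domain of attraction (DOA) consists of the states from which a system reaches a desired operating region without violating its constraints. It can rarely be computed exactly, so one looks for a Lyapunov function that certifies a large part of it. In this paper, we ask how large that function must be, and how long it takes to find, if it is to miss at most volume $\varepsilon$.

Serry, Li, Zhou, Zhang, and Liu [1] characterize the safe DOA by a Zubov equation, train networks with two hidden layers on that equation, and verify their sublevel sets. One motivation is that backward reachable sets exhaust the DOA but become more complicated with every iteration. Their framework has since been extended to disturbances [2] and control inputs [3]. These works do not bound the network size needed for a given accuracy.

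Convergence without a rate is known for neural and polynomial Lyapunov functions in continuous time [4]–[6], and size bounds are known under compositional assumptions [7]. Robustly complete interval methods enclose their output between the domains for two disturbance levels [8]. At resolution $\varepsilon$, a uniform grid has order $\varepsilon^{-n}$ cells. Tracking only a boundary, as in [9], leaves order $\varepsilon^{-(n-1)}$ cells.

A single convex body is much cheaper: $O(\varepsilon^{-(n-1)/2})$ half-spaces approximate it, by Dudley's theorem [10]. A DOA, however, need not be convex or connected, and describing it does not certify it. A certificate must also describe a nested family of sets through which trajectories descend, and this descent can be very slow.

In this work, we show that the whole certificate has the same exponent as one convex body. We consider systems with Lipschitz Jacobian, a bounded safe set, and disturbances in a ball of radius $\delta$, and we prove the following.

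1. For almost every $\delta$, two hidden layers with $O(\varepsilon^{-(n-1)/2})$ neurons suffice (Theorem 4). A version holds for control systems that are merely continuous (Corollary 1).
2. If the Jacobian is uniformly invertible, then for almost every $\delta$ a certificate can be computed in time $\varepsilon^{-(n-1)/2}$, up to logarithms (Theorem 10).
3. Under the same assumption, that many evaluations are necessary for sound deterministic black-box algorithms. This holds on every system whose DOA has a boundary point in the safe set (Theorem 11).
4. The size exponent is optimal in the worst case for bounded-depth networks with ReLU and squaring units (Theorem 12). At $\delta=0$, no general size bound exists (Proposition 13).

Several ingredients have precedents. Sampling a distance function at spacing $\sqrt\varepsilon$ on an auxiliary hypersurface is Dudley's idea. Obtaining estimates at almost every parameter from monotonicity is Struwe's trick [11]. The correspondence between inclusion of balls and the causal order of Minkowski space is classical [12]. Propagation of normals is standard in reachability [13], and our scheduling is Horn-clause propagation [14]. The lower bounds adapt perturbation and entropy arguments such as those in [15], [16]. To our knowledge, the new elements are a count that covers all sublevel sets at once, and a pruning rule whose total cost is independent of the number of backward iterations.

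Sections II and III give the notation and the problem. Section IV records properties of the DOA, and Section V proves the counting principle. Network size is treated in Section VI, the algorithm in Section VII, and its optimality in Section VIII. Section IX gives two examples, and Section X concludes.

## II. Notation and Preliminaries

Throughout, $n\ge2$ is fixed and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Closed and open balls are denoted by $B(z,t)$ and $B^\circ(z,t)$, and $\mathbb B:=B(0,1)$. We write $S^c$ for the complement of $S$, $\operatorname{vol}$ for Lebesgue measure, and $e_1,\dots,e_n$ for the coordinate vectors. Sums of sets are Minkowski sums. A squaring unit has activation $s\mapsto s^2$, and $\mathrm{ReLU}(s):=\max\{s,0\}$.

## III. Problem Setup

Consider the system
$$x_{k+1}=f(x_k)+d_k,\qquad \|d_k\|\le\delta. \tag{1}$$
The points of $B(f(x),\delta)$ are the *successors* of $x$.

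**Assumption 1.** The safe set $\mathcal X\subseteq\mathbb R^n$ is bounded and open. The target $\mathcal T\subseteq\mathcal X$ is nonempty and open, and $f(\mathcal T)+\bar\delta\,\mathbb B\subseteq\mathcal T$ for some $\bar\delta>0$. The map $f:\mathbb R^n\to\mathbb R^n$ is $C^1$, with $\sup\|Df\|<\Lambda$ and $\operatorname{Lip}(Df)<\Lambda$.

The next assumption is used in Sections VII and VIII.

**Assumption 2.** $Df$ is invertible on $\mathcal X$, and $\sup_{\mathcal X}\|Df^{-1}\|<\Lambda$.

For $0\le\delta\le\bar\delta$, the *safe robust DOA* $\mathcal D_\delta$ is the set of states from which every trajectory of (1) stays in $\mathcal X$ and enters $\mathcal T$.

A *certificate at radius $\delta$* is a continuous function $W:\mathbb R^n\to\mathbb R$, together with a level $w$, having the following property. For every $x\in\mathcal X$ with $W(x)\le w$, each successor $x^+$ satisfies
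$$x^+\in\mathcal T\qquad\text{or}\qquad \big(x^+\in\mathcal X\ \text{ and }\ W(x^+)\le W(x)-1\big). \tag{2}$$
This is a robust form of the safety and decrease conditions verified in [1]. Since $W$ is bounded below on $\mathcal X$, the set
$$\mathcal R:=\mathcal T\cup\{x\in\mathcal X\mid W(x)\le w\}$$
is a robustly invariant subset of $\mathcal D_\delta$, that is, a safe region of attraction (ROA). The *error* of the certificate is $\operatorname{vol}(\mathcal D_\delta\setminus\mathcal R)$.

**Remark 1.** Any $C^2$ map satisfies the derivative bounds of Assumption 1 after a cutoff away from $\overline{\mathcal X}$. If $0\in\mathcal X$ is a locally exponentially stable equilibrium, a small Lyapunov ellipsoid serves as $\mathcal T$ for some $\bar\delta>0$. Then $\mathcal D_0$ is the safe DOA of [1], and by continuity it is the union of the sets $\mathcal D_\delta$, $\delta>0$. Assumption 2 holds, for suitable $\Lambda$, for sampled smooth flows and for their Euler discretizations with small steps.

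## IV. Properties of the DOA

For open $S\subseteq\mathcal X$ and $0\le\eta\le\bar\delta$, define
$$\operatorname{Pre}_\eta(S):=\{x\in\mathcal X\mid B(f(x),\eta)\subseteq S\},\qquad \mathcal D^0_\eta:=\mathcal T,\qquad \mathcal D_\eta^{k+1}:=\operatorname{Pre}_\eta(\mathcal D^k_\eta).$$

**Lemma 1.** The sets $\mathcal D^k_\eta$ are open and increase to $\mathcal D_\eta$, and $\operatorname{Pre}_\eta(\mathcal D_\eta)=\mathcal D_\eta$. If $\eta<\eta'\le\bar\delta$, then $\mathcal D_{\eta'}\subseteq\mathcal D^k_\eta$ for some $k$.

*Proof.* Openness and monotonicity follow by induction. The union $U$ of these sets lies in $\mathcal D_\eta$, and compactness of closed balls gives $\operatorname{Pre}_\eta(U)=U$. Every point of $\mathcal X\setminus U$ therefore has a successor outside $U$. Such a point starts a trajectory that leaves $\mathcal X$ or never enters $\mathcal T$, so $U=\mathcal D_\eta$.

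The compact set $\overline{f(\mathcal D_{\eta'})}+\eta\mathbb B$ lies in $\mathcal D_{\eta'}\subseteq\mathcal D_\eta$, hence in some $\mathcal D^k_\eta$. Thus $\mathcal D_{\eta'}\subseteq\mathcal D_\eta^{k+1}$. ∎

Put $\Omega:=\mathcal X+(3\bar\delta/\Lambda)\mathbb B$, $\Gamma:=\Lambda^2+\bar\delta\Lambda$, and
$$G_\eta(S):=\{x\in\Omega\mid\operatorname{dist}(f(x),S^c)\le\eta\}.$$
This set increases with $\eta$ and decreases with $S$. Moreover, $\mathcal X\cap G_\eta(S)=\mathcal X\setminus\operatorname{Pre}_\eta(S)$.

**Lemma 2.** Let $x_0\in\mathcal X\cap G_\eta(S)$ and $0<h\le\bar\delta-\eta$. There is a quadratic $q(x)=s^2-\|x-z\|^2$ with $q(x_0)\ge2\eta h/\Gamma$ and $\{q>0\}\subseteq G_{\eta+h}(S)$.

*Proof.* Choose $p\notin S$ with $\|f(x_0)-p\|\le\eta$, and let $\xi:=Df(x_0)^\top(f(x_0)-p)$. Taylor's formula gives
$$\|f(x)-p\|^2\le\eta^2+2\xi\cdot(x-x_0)+\Gamma\|x-x_0\|^2.$$
Define $\Gamma q(x)$ as $(\eta+h)^2$ minus the right-hand side. If $q(x)>0$, then $\|f(x)-p\|<\eta+h$. In that case we also have $\Lambda^2\|x-x_0\|^2<\bar\delta^2+2\bar\delta\Lambda\|x-x_0\|$, so $x\in\Omega$. ∎

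## V. A Counting Principle for Balls

In this section, we bound the number of times that a ball can protrude from the union of its predecessors. For bounded $A\subseteq\mathbb R^n$, let
$$\Phi(A):=\int_{\mathbb R^n}\operatorname{dist}(y,A^c)\,dy.$$
This quantity is finite and increases with $A$.

**Lemma 3.** Let $A\subseteq A'$ be bounded and let $\theta>0$. Suppose that balls $B_i=B^\circ(z_i,s_i)\subseteq A'$ and points $x_i$, $1\le i\le N$, satisfy
$$x_i\notin A\cup B_1\cup\dots\cup B_{i-1},\qquad s_i^2-\|x_i-z_i\|^2\ge\theta.$$
Then $N\kappa_n\theta^{(n+1)/2}\le\Phi(A')-\Phi(A)$, where $\kappa_n>0$ depends only on $n$.

*Proof.* Define
$$E_i:=\{(y,t)\in\mathbb R^{n+1}\mid\|y-x_i\|<t<s_i-\|y-z_i\|\}.$$
If $(y,t)\in E_i$, then $x_i\in B^\circ(y,t)\subseteq B_i$. The sets $E_i$ are therefore disjoint. They all lie in
$$\{(y,t)\mid\operatorname{dist}(y,A^c)<t\le\operatorname{dist}(y,(A')^c)\},$$
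which has volume $\Phi(A')-\Phi(A)$.

For the quadratic form $t^2-\|y\|^2$, the set $E_i$ is the intersection of the forward cone at $(x_i,0)$ and the backward cone at $(z_i,s_i)$. A Lorentz boost has determinant one, preserves these cone directions, and can send $(z_i-x_i,s_i)$ to $(0,\sigma_i)$, where $\sigma_i^2=s_i^2-\|x_i-z_i\|^2$. Hence $\operatorname{vol}(E_i)=\kappa_n\sigma_i^{n+1}$, with $\kappa_n:=\operatorname{vol}\{\|y\|<t<1-\|y\|\}$. ∎

## VI. Size of Neural Certificates

### A. Autonomous systems

**Theorem 4.** Let Assumption 1 hold. For almost every $\delta\in(0,\bar\delta)$ there is a constant $C$ with the following property. For each $\varepsilon\in(0,1]$, there is a certificate at radius $\delta$, with error at most $\varepsilon$, that is a tanh network with two hidden layers of widths $2n$ and at most $C\varepsilon^{-(n-1)/2}$. The same holds with squaring units in the first layer and ReLU units in the second.

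*Proof.* The sets $H(\eta):=G_\eta(\mathcal D_\eta)$ increase with $\eta$. The functions $\Phi(H(\eta))$ and $\operatorname{vol}(\mathcal D_\eta)$ are thus monotone, so both are differentiable at almost every $\delta$. Fix such a $\delta$. Choose $h_0>0$ with $2h_0\le\min\{\delta,\bar\delta-\delta\}$, put $h_j:=2^{-j}h_0$, and let $J\ge1$. The constants below do not depend on $J$.

*Step 1: Nested sets.* Start from $S_0:=\mathcal T$. In phase $j=0,\dots,J$, repeat
$$S_k:=\operatorname{Pre}_{\delta+h_j}(S_{k-1})$$
at least once, and until $S_k\supseteq\mathcal D_{\delta+2h_j}$. Each phase ends by Lemma 1. We obtain open sets
$$S_0\subseteq S_1\subseteq\dots\subseteq S_K,\qquad \mathcal D_{\delta+2h_J}\subseteq S_K\subseteq\mathcal D_\delta.$$
No bound on $K$ will be needed.

*Step 2: Greedy covering.* We select quadratics $q_i$, each with a threshold $\theta_i$ and a label $k_i$. Call $\{q_i>\theta_i\}$ the *core* and $\{q_i>0\}$ the *support*.

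The *task* $(\eta,S,h,k)$ is the following loop. While some $x\in\mathcal X\cap G_\eta(S)$ lies in no core selected so far, add the quadratic of Lemma 2 at $x$, with threshold $\theta=\delta h/(2\Gamma)$ and label $k$. We always have $\eta\ge\delta/2$, so $q(x)-\theta\ge\theta$.

First perform the tasks $(\delta-h_j,\mathcal D_{\delta-h_j},h_j,K)$ for $j=0,\dots,J$. Their supports lie in $H(\delta)$, which is disjoint from $\mathcal D_\delta$. Then perform the tasks $(\delta,S_{k-1},h_j,k)$ for $k=K,\dots,1$, where $j$ is the phase that produced $S_k$.

*Step 3: Counting.* Consider together all quadratics selected with $h=h_j$, where $j\ge1$. Their selected points lie outside $H(\delta-2h_j)$, because an earlier task covered the part of that set in $\mathcal X$. Their cores lie in $H(\delta+4h_j)$, because $S_{k-1}\supseteq\mathcal D_{\delta+4h_j}$ throughout phase $j$. By Lemma 3, their number is
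$$O\big(h_j^{-(n+1)/2}\big)\big[\Phi(H(\delta+4h_j))-\Phi(H(\delta-2h_j))\big]=O\big(h_j^{-(n-1)/2}\big).$$
For $j=0$, apply the lemma with $A=\emptyset$ and $A'=\Omega$. All tasks therefore terminate, and the total number of quadratics is $N=O(h_J^{-(n-1)/2})$.

By construction, the cores with label at least $k$ cover $\mathcal X\setminus\operatorname{Pre}_\delta(S_{k-1})$. The supports with label at least $k$ are disjoint from $S_k$.

*Step 4: The certificate.* Let $M:=2N+4$. Suppose that $\sigma_i:\mathbb R^n\to[0,1]$ is continuous and that, within $\mathcal X$, it is at least $1/2$ on the $i$th core and at most $M^{-K-1}$ off the $i$th support. Put
$$W:=\sum_{i=1}^N M^{k_i}\sigma_i,\qquad w:=(N+1)M^{K-1}.$$
For $1\le k\le K$,
$$W\ge(N+2)M^{k-1}\ \text{ on }\mathcal X\setminus\operatorname{Pre}_\delta(S_{k-1}),\qquad W\le(N+1)M^{k-1}\ \text{ on }S_k. \tag{3}$$
Let $x\in\mathcal X$ satisfy $W(x)\le w$. By (3), $x\in\operatorname{Pre}_\delta(S_{K-1})$. Take the least $k$ with $x\in\operatorname{Pre}_\delta(S_k)$. If $k=0$, all successors lie in $\mathcal T$. Otherwise they lie in $S_k\subseteq\mathcal X$, and (3) gives the decrease in (2).

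Moreover, $\mathcal R\supseteq S_K\supseteq\mathcal D_{\delta+2h_J}$, so the error is $O(h_J)$. We choose $h_J$ of order $\varepsilon$.

*Step 5: The network.* The first two derivatives of tanh at $1$ are nonzero. As $\mu\to0$, suitable affine combinations of $\tanh(1+\mu x_l)$ and $\tanh(1-\mu x_l)$ therefore converge to $x_l$ and to $x_l^2$, uniformly on $\mathcal X$. So one shared layer of $2n$ neurons gives functions $\tilde q_i$ with $|\tilde q_i-q_i|\le\theta_i/4$ on $\mathcal X$. Take
$$\sigma_i:=\tfrac12\big(1+\tanh(\lambda(\tilde q_i-\theta_i/2))\big)$$
with $\lambda$ large.

For the second architecture, each $q_i$ is an affine combination of the functions $(x_l\pm1)^2$. Take $\sigma_i:=\mathrm{ReLU}(q_i/\theta_i)-\mathrm{ReLU}(q_i/\theta_i-1)$. ∎

### B. Controlled systems

Consider $x^+=F(x,u,v)+d$ with $\|d\|\le\delta$, where $F$ is continuous. The input $u$ and the uncertainty $v$ range over nonempty compact sets $U$ and $V$. In this subsection,
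$$\operatorname{Pre}_\eta(S):=\{x\in\mathcal X\mid F(x,u,V)+\eta\mathbb B\subseteq S\text{ for some }u\in U\}.$$
Let $\mathcal T\subseteq\mathcal X$ be bounded open sets with $\mathcal T\subseteq\operatorname{Pre}_{\bar\delta}(\mathcal T)$. Then $\mathcal D_\delta:=\bigcup_k\mathcal D^k_\delta$ is the set of states that feedback can safely steer into $\mathcal T$.

**Corollary 1.** For almost every $\delta\in(0,\bar\delta)$ and every $\varepsilon\in(0,1]$, there are a network $Q$ of the form and size in Theorem 4 and a level $w$ such that
$$W(x):=\min_{u\in U}\max_{v\in V}Q(F(x,u,v))$$
is a certificate with error at most $\varepsilon$. Here the successors in (2) are those under any minimizing input.

*Proof.* Lemma 1 remains valid: in its proof, replace $f(\mathcal D_{\eta'})$ by $\{z\mid B(z,\eta')\subseteq\mathcal D_{\eta'}\}$. Let $Z:=F(\overline{\mathcal X},U,V)$ and redefine
$$G_\eta(S):=\{z\in Z+2\bar\delta\mathbb B\mid\operatorname{dist}(z,S^c)\le\eta\}.$$
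At points of $Z$, Lemma 2 holds with $\Gamma=1$ and $q(z)=(\eta+h)^2-\|z-p\|^2$. Repeat the preceding construction, covering points of $Z$ instead of points of $\mathcal X$, and call the resulting network $Q$.

Let $z\in Z$, and let $j$ be the phase of $S_k$. If $B(z,\delta)\not\subseteq S_{k-1}$, then $Q(z)\ge(N+2)M^{k-1}$. If $B(z,\delta+h_j)\subseteq S_{k-1}$, then $Q(z)\le(N+1)M^{k-1}$. In particular, $W\le(N+1)M^{k-1}$ on $S_k$. For a minimizer $u$, take the least $k$ with $F(x,u,V)+\delta\mathbb B\subseteq S_k$ and conclude as in Step 4. ∎

## VII. Computing Verified Safe ROAs

The proof of Theorem 4 uses the exact backward reachable sets. In this section, we construct a certificate from evaluations of the system. The method grows balls around a sparse set of centers, with increments that shrink from stage to stage.

Let Assumptions 1 and 2 hold, with $\Lambda$, $\bar\delta$, and a box containing $\mathcal X$ known. We use the real-RAM model with square roots and rounding. An evaluation of $f$, $Df$, $\operatorname{dist}(\cdot,\mathcal X^c)$, or $\operatorname{dist}(\cdot,\mathcal T^c)$ costs one operation. Fix $I=[\delta_0,\delta_1]\subset(0,\bar\delta)$ and let $\delta\in I$. Unless stated otherwise, constants depend only on $n,\Lambda,\bar\delta,I$, and the box.

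### A. Centers, patches, and demands

Choose a power of two $\rho\le1$ with $b:=3\sqrt n\,\rho\le\delta_0/8$. Put $r_j:=2^{-j}r_0$, where $r_0\le\rho$ is a sufficiently small power of two. The constants in Lemmas 5 and 6 do not depend on $r_0$, which is fixed after them.

A *wall* is a hyperplane $\{y_l=m\rho\}$ with $m\in\mathbb Z$. Let $Y_j$ consist of the points of $r_j\mathbb Z^n$ that lie on a wall and in a fixed box containing $(\mathcal X\cup f(\mathcal X))+b\mathbb B$. These sets are nested, and $|Y_j|=O(r_j^{1-n})$. For a final level $J\ge1$, the *centers* are the points of $Y_J$.

For $z\in\mathcal X\cup f(\mathcal X)$ and a unit vector $u$, define the *anchor* $a_j(z,u)\in Y_j$ as follows. Let $l(u)$ be the first index maximizing $|u_l|$. Follow the ray $z+su$ from $s=\rho$ to the first wall perpendicular to $e_{l(u)}$, and round to $r_j\mathbb Z^n$. The anchor lies within distance $b$ of $z$.

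**Lemma 5.** Let $a=a_j(z,u)$, and let $p=z+su+O(r_j)$ with $s\ge2b$. Then $a-z$ and $p-a$ have length at least $\rho/2$ and direction $u+O(r_j)$, and
$$\|p-a\|+\|a-z\|\le(p-z)\cdot u+O(r_j^2).$$

*Proof.* Each of the two vectors $v$ satisfies $v\cdot u\ge\rho/2$, and its component $v_\perp$ perpendicular to $u$ is $O(r_j)$. Add the two inequalities $\|v\|\le v\cdot u+\|v_\perp\|^2/(2v\cdot u)$. ∎

Divide the faces of $[-1,1]^n$ into cubes of side $r_j$, and project them radially onto the unit sphere. These are the *cells of level $j$*. Each cell has a marked direction, the projection of its center.

A *patch of level $j$* is a triple $(y,t,\mathcal C)$. Here $y\in Y_J$, $t\in2b+r_j^2\mathbb Z_{\ge0}$, $B(y,t)\subseteq\mathcal X$, and $\mathcal C$ is a cell of level $j$ with marked direction $\nu$. The *points* of the patch are
$$x'=y+t'\nu',\qquad t'\in[t,t+r_j^2],\quad \nu'\in\mathcal C.$$
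If $x'\in\mathcal X$, its *front point* is $f(x')+\delta u'$, where $u'$ is the unit vector along $Df(x')^{-\top}\nu'$.

Let $x=y+t\nu$ be the *base point* of the patch, and let $u$ be the corresponding unit vector. We attach two objects to the patch.

- Its *demand* is the pair $(a,s)$, where $a:=a_j(f(x),u)$ and $s:=\delta-\|a-f(x)\|+cr_j^2$.
- Its *key* is $(j,l(\nu),a',m)$, where $a':=a_j(y,\nu)$ and $m:=\lfloor(t-\|a'-y\|)/r_j^2\rfloor$.

The constant $c$ is supplied by the next lemma.

**Lemma 6.** There are constants $c,C_0>0$ such that the following hold.

(a) If $z\in f(\mathcal X)$ and $\eta\ge\delta_0$, then $B(z,\eta)$ is covered by the balls $B(a,\eta-\|a-z\|+cr_j^2)$ with $a\in Y_j\cap B(z,b)$.

(b) All front points of a patch with demand $(a,s)$ lie in $B(a,s)$.

(c) Suppose that two patches $(y,t,\mathcal C)$ and $(y^*,t^*,\mathcal C^*)$ have the same key, and that $\|\nu-\nu^*\|>C_0r_j$. Then all points of the first lie in $B(y^*,t^*)$.

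*Proof.* Write $r=r_j$.

(a) Let $p\in B(z,\eta)$. If $\|p-z\|\ge2b$, apply Lemma 5 in the direction of $p-z$. Otherwise, any anchor satisfies $\|p-a\|+\|a-z\|\le4b\le\eta$.

(b) We have $x'-x=O(r)$, $u'-u=O(r)$, and $(x'-x)\cdot\nu\le r^2$. Since $Df(x)^\top u$ is a positive multiple of $\nu$, it follows that $(f(x')-f(x))\cdot u\le O(r^2)$. The front point $p$ thus satisfies
$$p=f(x)+\delta u+O(r),\qquad (p-f(x))\cdot u\le\delta+O(r^2).$$
Apply Lemma 5.

(c) For a point $x'$ of the first patch, write $x'-a'=\ell v$ and $a'-y^*=\ell^*v^*$, with unit vectors $v,v^*$. Lemma 5 and equality of the keys give
$$\ell,\ell^*\ge\rho/2,\qquad v=\nu+O(r),\qquad v^*=\nu^*+O(r),\qquad \ell+\ell^*\le t^*+O(r^2).$$
For $C_0$ large enough, we obtain
$$\|x'-y^*\|^2=(\ell+\ell^*)^2-\ell\ell^*\|v-v^*\|^2\le(t^*)^2.\qquad∎$$

We also need demands for starting a ball. There is a constant $\beta>0$ such that $B(f(x),\beta)\subseteq f(B(x,b))$ for all $x\in\mathcal X$. Indeed, put $b':=\min\{b,1/(2\Lambda^2)\}$ and $\beta:=b'/(2\Lambda)$. For $\zeta\in B(f(x),\beta)$, the map $x'\mapsto x'-Df(x)^{-1}(f(x')-\zeta)$ is a contraction of $B(x,b')$ into itself. We require
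$$(c+1)r_0^2\le\min\{\beta/2,\ \bar\delta-\delta_1\}.$$

For each center $y$ with $B(y,2b)\subseteq\mathcal X$, fix a $\beta/(2\Lambda)$-dense subset of $B(y,2b)$ with $O(1)$ points. The *starting demands* of $y$ are
$$\big(a,\ \delta+\beta/2-\|a-f(x)\|+cr_0^2\big),$$
where $x$ ranges over this subset and $a\in Y_0\cap B(f(x),b)$. By Lemma 6(a), their balls $B(a,s)$ cover $f(B(y,2b))+\delta\mathbb B$. Each of them satisfies
$$B(a,s+r_0^2)\subseteq f(B(y,3b))+\delta\mathbb B. \tag{4}$$
Every demand of either kind has $s\ge3b$.

### B. The procedure

Each center has a radius $t(y)$, initially $-\infty$. A demand $(a,s)$ is *met* if $t(a)\ge s$. In stage $i=0,\dots,J$, apply the following rules until neither applies.

**Start.** Suppose that $t(y)=-\infty$ and $B(y,2b)\subseteq\mathcal X$. If this ball lies in $\mathcal T$, or all starting demands of $y$ are met, set $t(y):=2b$.

**Grow.** Suppose that $t(y)$ is finite and $B(y,t(y)+r_i^2)\subseteq\mathcal X$. If this ball lies in $\mathcal T$, or the demands of all patches in the list $L_i(y)$ are met, increase $t(y)$ by $r_i^2$.

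Each application *accepts* the new ball $B(y,t(y))$.

It remains to define the lists. For $j\le i$, the list $L_j(y)$ holds patches of level $j$ whose interval $[t,t+r_j^2)$ contains $t(y)$. It is built as soon as $y$ has started and stage $j$ has begun. It is rebuilt whenever $t(y)$ enters a new such interval. At these moments $t=t(y)$. Lists are built in order of increasing $j$.

The *candidates* for $L_j(y)$ are the patches $(y,t(y),\mathcal C)$ whose cell is a subcell of a cell occurring in $L_{j-1}(y)$. For $j=0$, all cells are used. A candidate is discarded if

1. its demand is already met, or
2. a patch with the same key is stored, and their marked directions differ by more than $C_0r_j$.

Every other candidate is *kept* in the list. The first kept patch with a given key is stored permanently.

### C. Correctness

Let $B_k=B(y_k,t_k)$, $1\le k\le N$, be the accepted balls in order. There are finitely many, because $\mathcal X$ is bounded.

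**Lemma 7.** For every $k$,
$$f(B_k)+\delta\mathbb B\subseteq\mathcal T\cup B_1\cup\dots\cup B_{k-1}.$$
In particular, $B_k\subseteq\mathcal D_\delta$.

*Proof.* We use induction on $k$. The claim is immediate for balls in $\mathcal T$ and for balls accepted through their starting demands. Consider any other growth step, from $t$ to $t+r_i^2$, and let $p\in f(B_k)+\delta\mathbb B$. By induction, we may assume that $p\notin f(B(y,t))+\delta\mathbb B$.

Let $t'>t$ be the least radius with $\operatorname{dist}(p,f(B(y,t')))\le\delta$. This distance equals $\delta$ and is attained at a boundary point $x'=y+t'\nu'$. By first-order optimality and invertibility, $Df(x')^\top(p-f(x'))$ is a positive multiple of $\nu'$. So $p$ is the front point of $x'$.

Choose nested cells of levels $0,\dots,i$ containing $\nu'$. With the current radial intervals, they define patches that all contain $x'$. Either the last patch lies in $L_i(y)$ and its demand is met, or one of these patches was discarded. If a demand is met, Lemma 6(b) places $p$ in an earlier ball. If a patch was discarded by the second test, Lemma 6(c) places $x'$ in an earlier ball, and the induction hypothesis applies. ∎

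Put $\eta_i:=\delta+(c+1)r_i^2$.

**Lemma 8.** At the end of stage $i$, the following hold.

(a) Every center $y$ with $B(y,3b)\subseteq\mathcal D_{\eta_i}$ has started.

(b) Every center that has started satisfies $B(y,t(y)+r_i^2)\not\subseteq\mathcal D_{\eta_i}$.

(c) If $a\in Y_J$, $s\ge3b$, and $B(a,s+r_i^2)\subseteq\mathcal D_{\eta_i}$, then $t(a)\ge s$.

*Proof.* By compactness, it suffices to prove the statements with $\mathcal D^k_{\eta_i}$ in place of $\mathcal D_{\eta_i}$, for every $k$. For each $k$, (a) and (b) imply (c). For $k=0$, they hold because the rules accept balls in $\mathcal T$ without demands.

Assume the statements for $k$. If $B(y,3b)\subseteq\mathcal D^{k+1}_{\eta_i}$, then (4) and (c) show that all starting demands of $y$ are met. This proves (a) for $k+1$.

Suppose that $B(y,t(y)+r_i^2)\subseteq\mathcal D^{k+1}_{\eta_i}$. Every patch in $L_i(y)$, with base point $x$ and demand $(a,s)$, then satisfies
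$$B(a,s+r_i^2)\subseteq B(f(x),\eta_i)\subseteq\mathcal D^k_{\eta_i}.$$
All these demands are met by (c), so the stage has not ended. This proves (b) for $k+1$. ∎

### D. Running time

**Lemma 9.** The running time is $O(J^3r_J^{-n-1})$ for every $\delta\in I$. It is also bounded by a function of $\delta$ whose integral over $I$ is $O(J^3r_J^{1-n})$.

*Proof.* Let $\tau_\eta(a):=\operatorname{dist}(a,\mathcal D_\eta^c)$. For $j\ge1$, put
$$\Delta_j(a):=1+\frac{\tau_\delta(a)-\tau_{\eta_{j-1}}(a)}{r_j^2}.$$
The function $\eta\mapsto\tau_\eta(a)$ is bounded and nonincreasing, and $\eta_{j-1}-\delta=4(c+1)r_j^2$. Hence
$$\Delta_j(a)=O(r_j^{-2}),\qquad \int_I\Delta_j(a)\,d\delta=O(1). \tag{5}$$

*Growth steps.* Each center makes $O(1)$ steps in stage $0$. A center $y$ that started before stage $i\ge1$ makes $O(\Delta_i(y))$ steps in that stage, by Lemmas 7 and 8(b).

Now suppose that $y$ starts during stage $i\ge1$. Its $O(1)$ starting demands have the form $(a,\delta+\gamma)$, with $a$ and $\gamma$ independent of $\delta$. One of them is first met in stage $i$. Lemmas 7 and 8(c) give
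$$\tau_{\eta_{i-1}}(a)-r_{i-1}^2\le\delta+\gamma\le\tau_\delta(a).$$
Suppose that these inequalities hold at two radii $\delta<\delta'$, and compute $\eta_{i-1}$ from $\delta$. Then either $\delta'\le\eta_{i-1}$, or
$$\delta'+\gamma\le\tau_{\delta'}(a)\le\tau_{\eta_{i-1}}(a)\le\delta+\gamma+r_{i-1}^2.$$
So such radii lie in $O(1)$ intervals of length $O(r_i^2)$. At each of them, $y$ makes $O(r_i^{-2})$ steps in stage $i$.

The number of accepted balls therefore has a bound with integral $O(Jr_J^{1-n})$. It is always $O(r_J^{-n-1})$.

*Keys.* Each center has $O(1)$ patches of level $0$. Fix $j\ge1$ and write $r=r_j$. Patches of level $j$ are examined only after stage $j-1$.

The base point $x$ of a kept patch lies outside $\mathcal D_{\eta_{j-1}}$. Otherwise its demand would satisfy
$$B(a,s+r_{j-1}^2)\subseteq B(f(x),\eta_{j-1})\subseteq\mathcal D_{\eta_{j-1}},$$
and it would already be met, by Lemma 8(c). Since also $B(y,t)\subseteq\mathcal D_\delta$, Lemma 5 gives
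$$\tau_{\eta_{j-1}}(a')-O(r^2)\le t-\|a'-y\|\le\tau_\delta(a').$$
For given $l$ and $a'$, only $O(\Delta_j(a'))$ keys $(j,l,a',m)$ therefore occur among kept patches.

*Patches with one key.* Let $\nu^*$ be the stored direction for this key. All its kept patches have marked direction within $C_0r$ of $\nu^*$, which leaves $O(1)$ cells. Their centers satisfy
$$y=a'-s\nu^*+O(r),\qquad 0\le s\le b,$$
and the center and the key determine $t$. These centers lie on $O(1)$ walls.

Since $|\nu_l^*|\ge n^{-1/2}$, a wall perpendicular to $e_l$ contains $O((r/r_J)^{n-1})$ of them.

For $k\ne l$, put $g_k:=\operatorname{dist}(a'_k,\rho\mathbb Z)$. If a wall perpendicular to $e_k$ contains such a center, then $g_k\le b|\nu_k^*|+O(r)$. On that wall, $s$ ranges over an interval of length
$$O\big(\min\{1,r/|\nu_k^*|\}\big)=O\big(r/(r+g_k)\big).$$
The number of kept patches with this key is thus
$$O\big((r/r_J)^{n-1}\,\omega_l(a')\big),\qquad \omega_l(a'):=\sum_{k\ne l}\frac1{r+g_k}.$$
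The weights $\omega_l(a')$ do not depend on $\delta$. Summing them over the points $a'\in Y_j$ on walls perpendicular to $e_l$ gives a harmonic sum, of size $O(r^{1-n}\log(2/r))$.

By (5), the number of kept patches over all levels has a bound with integral $O(J^2r_J^{1-n})$. It is always $O(J^2r_J^{-n-1})$.

*Implementation.* Each kept patch produces at most $2^{n+1}$ candidates. Each accepted ball causes at most $J+1$ lists to be built, and each new stage causes at most one per center. Store the keys in a balanced search tree. At each center, keep the unmet demands addressed to it in a priority queue. For each pending move, keep a count of its unmet demands. Every event then costs $O(J)$ operations, which proves both bounds. ∎

**Theorem 10.** Let Assumptions 1 and 2 hold, and let $I\subset(0,\bar\delta)$ be a compact interval. Given $\delta\in I$ and a sufficiently small $h>0$, a deterministic algorithm in the above model returns a certificate at radius $\delta$, of the form (6) below, with
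$$\mathcal D_{\delta+h}\subseteq\mathcal R\subseteq\mathcal D_\delta.$$

(a) Its running time is $O(h^{-(n+1)/2}\log^3(1/h))$ for every $\delta\in I$, and $O(h^{-(n-1)/2}\log^3(1/h))$ on average over $I$.

(b) For almost every $\delta\in I$, its error is $O(h)$ and its running time is $O(h^{-(n-1)/2}\log^5(1/h))$. Here the constants may depend on the system and on $\delta$.

*Proof.* Take the least $J$ with $(\Lambda+c+1)r_J^2\le h$, and write $r=r_J$. After enlarging $I$ slightly, run the procedure at radius $\delta':=\delta+\Lambda r^2$. Define $e(a):=\min\{2b,\ \delta'+cr^2-t(a)\}$, $w:=N+1$, and
$$
\begin{aligned}
W_k(x)&:=k+(N+1)r^{-2}\,\mathrm{ReLU}(\|x-y_k\|-t_k),\qquad 1\le k\le N,\\
W_{N+1}(x)&:=N+1+\max_{a\in Y_J}\mathrm{ReLU}\big(e(a)-\|f(x)-a\|\big),\\
W&:=\min\{W_1,\dots,W_{N+1}\}.
\end{aligned}\tag{6}
$$
This is a network of radial units in $x$ and $f(x)$.

Let $x\in\mathcal X$ satisfy $W(x)\le w$. Suppose first that $W(x)=W_k(x)$ with $k\le N$. Then $W(x)\ge k$ and $\operatorname{dist}(x,B_k)\le r^2$, so all successors lie in $f(B_k)+\delta'\mathbb B$. Lemma 7 gives (2).

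Otherwise, $W(x)=N+1$ and $\|f(x)-a\|\ge e(a)$ for all $a$. For $a\in Y_J\cap B(f(x),b)$, this says that
$$t(a)\ge\delta'-\|a-f(x)\|+cr^2. \tag{7}$$
By Lemma 6(a), every successor lies in an accepted ball, where $W\le N$. So $W$ is a certificate.

If $x\in\mathcal D_{\delta+h}$, Lemma 8(c) gives (7) for every center within distance $2b$ of $f(x)$. Hence $W_{N+1}(x)=w$ and $x\in\mathcal R$.

Part (a) follows from Lemma 9. For (b), let $T_J(\delta)$ be the integrable bound from that lemma for the run at $\delta'$. The series $\sum_J J^{-5}r_J^{n-1}T_J(\delta)$ has finite integral, so its terms are bounded for almost every $\delta$. Finally, the error is $O(h)$ wherever $\operatorname{vol}(\mathcal D_\delta)$ is differentiable. ∎

**Remark 2.** A second run at radius $\delta-h$ returns a set $\mathcal R'\supseteq\mathcal D_\delta$. The two runs enclose the true DOA, and $\operatorname{vol}(\mathcal R'\setminus\mathcal R)=O(h)$ for almost every $\delta$.

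## VIII. A Lower Bound for Individual Systems

Fix $\mathcal X,\mathcal T,\bar\delta,\Lambda$, and $\delta\in(0,\bar\delta)$. Let $\mathcal F$ be the class of maps satisfying Assumptions 1 and 2. A *black-box algorithm* accesses the map only by evaluating it and its Jacobian at adaptively chosen points. It is *sound* if, for every map in $\mathcal F$, it returns a measurable subset of that map's safe robust DOA. The subset may be represented in any way.

**Theorem 11.** Let $f\in\mathcal F$ satisfy $\partial\mathcal D_\delta\cap\mathcal X\ne\emptyset$. There is $c_*>0$ such that any sound deterministic black-box algorithm that makes $m\ge1$ evaluations on $f$ omits volume at least $c_*m^{-2/(n-1)}$ of $\mathcal D_\delta$.

For connected $\mathcal X$, the hypothesis only says that $\mathcal D_\delta\ne\mathcal X$.

*Proof.* Put $\mathcal L:=\mathcal D_\delta^c$ and $g(x):=\operatorname{dist}(f(x),\mathcal L)$. A point $x\in\mathcal X$ lies in $\mathcal L$ exactly when $g(x)\le\delta$.

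Choose $x_1\in\mathcal D_\delta$ so close to a boundary point in $\mathcal X$ that a nearest point $x_0\in\mathcal L$ lies in $\mathcal X$. Let $e$ be the direction of $x_0-x_1$. Then $g(x_0)=\delta$. Also $x_0\notin\overline{\mathcal T}$, because $\delta<\bar\delta$ implies $\overline{\mathcal T}\cap\mathcal X\subseteq\mathcal D_\delta$.

Let $p\in\mathcal L$ be nearest to $f(x_0)$. On $B(x_1,\|x_0-x_1\|)$, the function $\|f(\cdot)-p\|$ is minimized at $x_0$. Its gradient there is $-\mu e$, and $\mu\ge1/\Lambda$ by Assumption 2. By compactness, its derivative along $e$ is at most $-1/(2\Lambda)$ at every $x$ near $x_0$, when $p$ is any point of $\mathcal L$ nearest to $f(x)$.

Thus $g$ decreases strictly along $e$ in a convex neighborhood $U\subseteq\mathcal X\setminus\overline{\mathcal T}$ of $x_0$. Take a small $(n-1)$-dimensional disc centered at $x_0$ and perpendicular to $e$. Each line in direction $e$ through this disc passes from $\mathcal D_\delta$ into $\mathcal L$ exactly once in $U$, at a point near $x_0$.

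Put $r:=c_1m^{-1/(n-1)}$ and $h:=c_2r^2$, where $c_1,c_2>0$ are small constants. At least half of these lines, by measure, stay at distance more than $r$ from all query points. Let $x\in\mathcal D_\delta$ lie on such a line, within distance $h$ of its crossing point. Take a smooth bump $0\le\chi\le1$, supported in $\mathbb B$, with $\chi(0)=1$. Define
$$\psi(y):=y+h\,\chi\big((y-x)/r\big)e,\qquad \tilde f:=f\circ\psi.$$
We have $\|D\psi-\mathrm{id}\|=O(c_2r)$ and $\operatorname{Lip}(D\psi)=O(c_2)$. For small $c_1,c_2$, both $B(x,r)$ and its image under $\psi$ lie in $U$. Since the bounds in the assumptions are strict, we also have $\tilde f\in\mathcal F$. The algorithm receives the same answers for $f$ and $\tilde f$.

The map $\psi$ sends $(\mathcal L\cap\mathcal X)\cup\{x\}$ into $\mathcal L\cap\mathcal X$. Every point of the former set therefore has an $\tilde f$-successor in $\mathcal L$. Hence $x$ lies outside the DOA of $\tilde f$, and the algorithm must omit it. The set of such points $x$ has volume at least a constant times $h$. ∎

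## IX. Examples

In both examples, $\chi$ is a smooth nondecreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[5/4,\infty)$. Networks take only the state as input, as in Theorem 4.

### A. The size exponent is attained

**Theorem 12.** There is a system satisfying Assumptions 1 and 2 with the following property. For no $\delta\in(0,\bar\delta)$ and no $\alpha<(n-1)/2$ do bounded-depth networks with ReLU and squaring units, arbitrary real weights, and $O(\varepsilon^{-\alpha})$ parameters give certificates with error at most $\varepsilon$ for all small $\varepsilon$.

*Proof.* Write $x=(x_1,\hat x)$. Take
$$\mathcal X=(-1,4)\times(-4,4)^{n-1},\qquad\mathcal T=B^\circ(0,1/2),\qquad\bar\delta=1/4.$$
Let $\mathcal U$ consist of the $C^1$ functions $u:\mathbb R^{n-1}\to[0,1/4]$ that are supported in $[0,1]^{n-1}$ and satisfy $\operatorname{Lip}(\nabla u)\le1$. The maps
$$f_u(x):=-\tfrac12\big(x+\chi(x_1)u(\hat x)e_1\big)$$
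satisfy both assumptions for a suitable $\Lambda$. Every safe successor of a point of $\mathcal X$ lies in $(-1,1)\times(-4,4)^{n-1}$. That box is robustly invariant, and $f_u(x)=-x/2$ on it. For $\delta<1/4$, it follows that
$$\mathcal D_\delta=\{x\in\mathcal X\mid x_1<2-2\delta-u(\hat x)\}.$$
After translation, a certificate with error at most $\varepsilon$ therefore has a sublevel set within volume $\varepsilon$ of $\{x_1<-u(\hat x)\}$ in the window $[-1/4,0]\times[0,1]^{n-1}$. The volume distance between two such subgraphs is $\|u-u'\|_{L^1}$.

We use two published bounds. At bounded depth, a fixed piecewise-polynomial architecture with $P$ parameters has VC dimension $O(P\log P)$ [17]. In a class of VC dimension $d$, an $\varepsilon$-separated family for a probability measure has log-cardinality $O(d\log(2/\varepsilon))$ [18]. There are $2^{O(P\log P)}$ architectures, and translation adds at most $P$ biases. So $\varepsilon$-separated families of these sublevel sets have log-cardinality $O(P\log P\log(2/\varepsilon))$.

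For $m\ge3$, let $\mathcal U_m$ consist of those $u$ that, for some $\delta$ and all $\varepsilon\le1/m$, admit such a certificate with depth at most $m$ and at most $m\varepsilon^{-(n-1)/2+1/m}$ parameters. The $\varepsilon$-separated subsets of the $L^1$-closure of $\mathcal U_m$ have log-cardinality $o(\varepsilon^{-(n-1)/2})$.

The set $\mathcal U$ is convex and compact in $L^1$. Disjoint bumps, with width of order $\sqrt\varepsilon$ and height of order $\varepsilon$, can be switched on and off according to a binary code of positive rate and relative distance. This gives $\varepsilon$-separated subsets with log-cardinality of order $\varepsilon^{-(n-1)/2}$. The same order occurs in every nonempty relatively open subset, since it contains a copy $(1-s)u_0+s\,\mathcal U$ with $s>0$.

Each $\mathcal U_m$ is therefore nowhere dense. By Baire's theorem, some $u\in\mathcal U$ belongs to none of them. ∎

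### B. No rate exists without disturbances

**Proposition 13.** Let $P:(0,\infty)\to\mathbb N$ be any function. There is a $C^\infty$ system that satisfies Assumptions 1 and 2, has a locally exponentially stable origin, and has the following property. Along a sequence $\varepsilon\to0$, no network with tanh, ReLU, and squaring units and at most $P(\varepsilon)$ parameters is a certificate at radius $0$ with error at most $\varepsilon$.

*Proof.* Take $\mathcal X=B^\circ(0,3)$, $\mathcal T=B^\circ(0,1)$, $\bar\delta=1/2$, and $A:=\{2<\|x\|<3\}$. The networks under consideration are definable in the real exponential field, which is o-minimal [19]. Hence the number of components of $A\cap\{W\le w\}$ is at most a finite number $\Theta(p)$, for all networks with at most $p$ parameters.

For $m\ge1$, put $\varepsilon_m:=2^{-m-1}\operatorname{vol}(A)$ and choose an integer $g_m>2\Theta(P(\varepsilon_m))$. Choose pairwise disjoint open intervals of the polar angle in the $(x_1,x_2)$-plane, with $g_m$ intervals of length $2\pi2^{-m}/g_m$ for each $m$. Let $\omega$ be a smooth function from the unit sphere to $[0,1]$ that is positive exactly on the corresponding sectors. Define
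$$f(x):=\tfrac12\Big(1+\chi(\|x\|)\big(1-\omega(x/\|x\|)\big)\Big)x,\qquad f(0):=0.$$
This map equals $x/2$ on $\mathcal T$, has bounded first and second derivatives, and satisfies $\det Df\ge2^{-n}$.

Points of $A$ in the chosen sectors converge to the origin, and all other points of $A$ are fixed. Each sector is thus a separate component of $A\cap\mathcal D_0$. A certified set with error at most $\varepsilon_m$ must meet at least $g_m/2>\Theta(P(\varepsilon_m))$ of them. ∎

## X. Conclusion

For systems with Lipschitz Jacobian, a bounded safe set, and disturbances in a ball, we showed that $O(\varepsilon^{-(n-1)/2})$ neurons certify all but volume $\varepsilon$ of the safe robust DOA at almost every radius. When the Jacobian is uniformly invertible, the same exponent governs the total computation. Sound deterministic black-box methods cannot improve it on any system whose DOA has a boundary point in the safe set.

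These results concern accuracy in fixed dimension. The constants deteriorate as $n$ grows or $\delta$ decreases. The networks of Theorem 4 can have very large weights, and we make no claim that gradient training finds them. The size lower bound does not cover tanh networks with unrestricted real weights, and the algorithm does not cover control inputs. These last two cases are left open.
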